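\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb,natbib}

\newcommand{\df}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Ent}{\mathrm{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf Nonlinear Correlation in Convex Bodies: Order-Optimal Bounds for the Summation-Based Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral telescope of Qin and Wang bounds the spectral gap of a Gibbs sampler through a correlation coefficient, defined as a supremum over all square-integrable transformations of the coordinates. For Gaussian targets, linear transformations attain the supremum. We ask how much nonlinear ones can gain when the target is uniform on a convex body in $\R^n$. We prove that the gain is at most a factor $Cn^{2/3}$, and that this order is attained by a body with uncorrelated coordinates. For general log-concave targets the gain can be of order~$n$. On convex corners, that is, down-closed convex subsets of the positive orthant, the coefficient is at most $(3+6\sqrt n)/n$, which is again the right order. It follows that the Gibbs sampler which keeps $k$ random coordinates and redraws the others has a worst-case $L^2$ convergence rate of order $\min\{1,k/\sqrt n\}$ over convex corners.
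\end{abstract}

\section{Introduction}

Random-scan Gibbs samplers converge quickly when the coordinates of the target remain weakly dependent under conditioning. On the Boolean cube this principle is made precise by spectral independence \citep{anari2021}. \citet{qin2022} carried it to general state spaces, where it rests on their summation-based correlation coefficient $s_*$. For a random vector $X=(X_1,\dots,X_n)$, the number $\eta(X)=n\,s_*(X)$ is the best constant in
\begin{equation}\label{eq:eta}
\Var\Big(\sum_{i=1}^n f_i(X_i)\Big)\le \eta(X)\sum_{i=1}^n\Var f_i(X_i),
\end{equation}
where the $f_i$ are arbitrary square-integrable functions. Restricting to linear $f_i$ gives $\kappa(X)$, the largest eigenvalue of the correlation matrix. Thus $1\le\kappa\le\eta\le n$.

For binary coordinates $\eta=\kappa$, since every function of a bit is affine. On a continuous space, $\kappa$ is easy to estimate, while $\eta$ is an infinite-dimensional quantity. \citet{qin2022} used orthogonal polynomials to show that $\eta\le3/2$ for one convex body, the corner of a cube. This raises the question that we study: {\em how much does convexity alone say about $\eta$?} In particular, if the coordinates of a convex body are uncorrelated, how strongly correlated can they be made by transforming each of them?

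Our main result, Theorem~\ref{thm:body}, states that the uniform distribution on any convex body in $\R^n$ satisfies
\[
\eta\le Cn^{2/3}\kappa .
\]
Together with $\eta\le n$, this is optimal up to a universal constant for every $n$ and every upper bound on~$\kappa$. The exponent depends on the class of targets. With uncorrelated coordinates, the largest value of $\eta$ is of order $n$ for log-concave distributions, $n^{2/3}$ for convex bodies, and $n^{1/2}$ for log-concave distributions invariant under sign changes. The last bound also holds, with no assumption on~$\kappa$, for convex corners (Theorem~\ref{thm:corner}). This class contains the example of \citet{qin2022} and is closed under conditioning, so their telescope applies to it (Corollary~\ref{cor:gap}).

Earlier bounds on $\eta$ rely on exact solvability or on smoothness. \citet{guo2019} proved that $\eta=\kappa$ for Gaussian vectors, and \citet{carlen2004} proved an entropy inequality that gives $\eta\le2$ on the sphere. The closest work is that of \citet{arnese2026}. Using a result of \citet{ascolani2024}, they show that $\eta\le b/a$ when the density is $e^{-V}$ with $\nabla^2V\succeq aI$ and $\partial_{ii}V\le b$. Neither hypothesis holds for a convex body. One can also bound $\eta$ through the spectral gap of the single-site sampler \citep[cf.][]{anari2023}. This improves on $\eta\le n$ only if that gap is much larger than $n^{-2}$, which is more than the estimates for general bodies provide \citep{kook2026}. Finally, the recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture \citep{bizeul2026} controls the left side of~\eqref{eq:eta} by the derivatives of the~$f_i$. We use it for one part of the argument, but it does not cover rough functions, and our extremal functions are indicators. To our knowledge, no bound of order smaller than $n$ was known for convex bodies with uncorrelated coordinates.

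Section~\ref{sec:prelim} collects the results that we cite, and Section~\ref{sec:main} states the bounds. Section~\ref{sec:example} gives the examples that attain them. The proofs of the bounds are in Section~\ref{sec:derivation}.

\subsection{The exponent $2/3$: High level ideas}

We first describe the argument informally. Take a body with identity covariance and fix a frequency~$\lambda$. The parts of the $f_i$ that vary on scales above $1/\lambda$ contribute about $\lambda^2$ to $\eta$, by the Poincar\'e inequality. Finer features of $f_j$ are averaged out given $X_i=s$, unless the conditional distribution of $X_j$ is narrow. Our main estimate says that narrowness has a price: the reciprocal widths of all the other coordinates add up to at most $C(n+|s|r(s))$, where $r$ is the hazard rate of~$X_i$.

The term $n$ in this estimate leads to a contribution $n/\lambda$. The other term leads to a contribution of roughly $b$ from features at distance $b$ from the center. But the body has radius at most $n+1$, so only about $n^2/b^2$ coordinates can be that large at once. The quantities $\lambda^2$, $n/\lambda$, $b$ and $n^2/b^2$ all equal $n^{2/3}$ when $\lambda=n^{1/3}$ and $b=n^{2/3}$.

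\section{Preliminaries}\label{sec:prelim}

The letters $C$ and $c$ denote positive universal constants that may change from line to line. For a function $f$ of the coordinate $X_i$, we write $\|f\|^2=\E f(X_i)^2$. Differential entropy is denoted by~$\Ent$.

A log-concave density $p$ is always taken to vanish outside the interior of its support. It is then positive and continuous on an open convex set. The same is true of its marginal and conditional densities, which are log-concave. We write $p_i$ and $p_{ij}$ for the densities of $X_i$ and $(X_i,X_j)$, and $\Omega_i=\{p_i>0\}$. The two hazard rates of $X_i$ are
\[
r_i(s)=\frac{p_i(s)}{\Prob(X_i>s)},\qquad \bar r_i(s)=\frac{p_i(s)}{\Prob(X_i<s)},\qquad s\in\Omega_i .
\]
By log-concavity, $r_i$ is nondecreasing, $\bar r_i$ is nonincreasing, and the one-sided derivatives of $\log p_i$ satisfy
\begin{equation}\label{eq:hazard}
-r_i\le(\log p_i)'\le\bar r_i .
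\end{equation}

We use the following known facts.
\begin{enumerate}
\item[(F1)] A log-concave density $q$ on $\R$ with variance $\sigma^2$ satisfies $\sup q\le1/\sigma$ and $\Ent(q)\le1-\log\sup q$. If it has mean $0$ and variance $1$, then $q(0)\ge1/8$, and each side of the origin has mass at least $1/e$ \citep{lovasz2007,bobkov2011}.

\item[(F2)] The uniform distribution on a convex body in $\R^n$, if centered with identity covariance, is supported in the ball of radius $n+1$ \citep{kannan1995}.

\item[(F3)] (Slicing theorem.) A log-concave density $p$ on $\R^d$ with covariance $\Sigma$ satisfies $\sup p\le C^d(\det\Sigma)^{-1/2}$ \citep{klartag2025}.

\item[(F4)] (KLS theorem.) If $X$ is log-concave and $\Psi$ is Lipschitz, then $\Var\Psi(X)\le C\|\Cov X\|_{\rm op}\,\E|\nabla\Psi(X)|^2$ \citep[Theorem 1.1]{bizeul2026}.

\item[(F5)] Let $\mu$ be a log-concave probability measure on $\R^n$. Let $\Psi$ be locally Lipschitz, with $\Psi,\partial_i\Psi\in L^2(\mu)$ and $\int\partial_i\Psi\,\df\mu=0$ for all $i$. Then $\Var_\mu\Psi\le\sum_i\|\partial_i\Psi\|_{H^{-1}(\mu)}^2$. Here $\|g\|_{H^{-1}(\mu)}$ is the supremum of $\int gw\,\df\mu$ over locally Lipschitz $w\in L^2(\mu)$ with $\int|\nabla w|^2\df\mu\le1$ (\citealp{klartag2009}; \citealp[Proposition 10]{barthe2020}).

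\item[(F6)] The indices of a correlation matrix with largest eigenvalue $\kappa$ can be partitioned into at most $C\kappa$ groups so that each diagonal block has its spectrum in $[1/2,3/2]$ \citep{marcus2015,bownik2019}.
\end{enumerate}
To obtain (F6) from \citet{marcus2015}, write the matrix as a Gram matrix of unit vectors. Their Corollary 1.5 gives $\lceil\kappa\rceil$ groups whose blocks have norm at most~$4$. Then subtract the identity from each block and apply their paving theorem with $\epsilon=1/6$.

Let $\Gap(n,l)$ be the spectral gap of the Gibbs sampler that redraws a uniformly chosen block of $l$ coordinates. Its $L^2$ convergence rate $1-\Gap(n,l)$ is the norm, on centered functions, of the positive semi-definite operator
\begin{equation}\label{eq:operator}
u\mapsto\binom nk^{-1}\sum_{|S|=k}\E[u(X)\mid X_S],\qquad k=n-l .
\end{equation}
For $k=1$ this operator is $JJ^*/n$, where $J$ maps centered $(f_1,\dots,f_n)$ to $\sum_if_i(X_i)$. Hence
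\begin{equation}\label{eq:top}
1-\Gap(n,n-1)=\eta(X)/n .
\end{equation}
Let $S(m)$ be the supremum of $\eta/m$ over the conditional distributions of $m$ coordinates given the others. The spectral telescope \citep[Section 3.3]{qin2022} gives
\begin{equation}\label{eq:telescope}
\Gap(n,l)\ge\prod_{m=l+1}^n[1-S(m)] .
\end{equation}

\section{Correlation and Convexity}\label{sec:main}

\subsection{Convex bodies}

\begin{theorem}\label{thm:body}
If $X$ is uniform on a convex body in $\R^n$, then
\[
\eta(X)\le Cn^{2/3}\kappa(X).
\]
More generally, if $X$ has a log-concave density on $\R^n$ and $|(\Cov X)^{-1/2}(X-\E X)|\le R$ almost surely, then $\eta(X)\le C\max\{n,R\}^{2/3}\kappa(X)$.
\end{theorem}

Proposition~\ref{pro:cone} shows that the first bound cannot be improved: for $1\le\kappa_0\le n$, the supremum of $\eta$ over convex bodies in $\R^n$ with $\kappa\le\kappa_0$ is of order $\min\{n,\kappa_0n^{2/3}\}$. It also shows that the second bound fails without the dependence on~$R$.

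\subsection{Convex corners}

A {\em convex corner} is a bounded open convex set $\emptyset\ne\mathcal K\subset(0,\infty)^n$ such that $x\in\mathcal K$ and $0<y_i\le x_i$ for all $i$ imply $y\in\mathcal K$. A {\em corner distribution} is one with a log-concave density on $(0,\infty)^n$ that is nonincreasing in each coordinate. The uniform distribution on a convex corner is an example.

\begin{theorem}\label{thm:corner}
If $X$ has a corner distribution on $(0,\infty)^n$, then
\[
\eta(X)\le3+6\sqrt n .
\]
The same bound holds if $X$ has a log-concave density on $\R^n$ that is invariant under sign changes of the coordinates.
\end{theorem}

\subsection{Spectral gaps}

\begin{corollary}\label{cor:gap}
Let $n\ge2$. If the target is uniform on a convex body in $\R^n$, then
\[
\Gap(n,n-1)\ge1-C\kappa n^{-1/3}.
\]
If the target is a corner distribution, then for $1\le k\le n-1$,
\[
\Gap(n,n-k)\ge1-18k/\sqrt n .
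\]
\end{corollary}

Thus, on any convex corner, holding $o(\sqrt n)$ random coordinates fixed gives a convergence rate that tends to zero. Proposition~\ref{pro:corner} shows that the threshold $\sqrt n$ is exact, and that the rate given by the telescope has the correct worst-case order for all $k\le\sqrt n$.

\subsection{Additional remarks}

Theorem~\ref{thm:body} applies to every conditional distribution of a convex body, since sections of convex bodies are convex. However, $\kappa$ can increase under conditioning, so a bound on the unconditional correlation matrix controls only the last factor in~\eqref{eq:telescope}. We make no new claim about the single-site gap $\Gap(n,1)$.

Fact (F4) is recent, and it enters only in~\eqref{eq:smooth} below. Using instead the bound of \citet{klartag2023} gives Theorem~\ref{thm:body} with an extra factor $\log(n+1)$. Theorem~\ref{thm:corner} uses neither (F3) nor (F4).

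\section{Two Examples}\label{sec:example}

\subsection{A body with a shared vertex}

In the first example, $k$ coordinates reach their maxima together at the tip of a long thin cone. The remaining coordinates make that tip so unlikely that the covariance matrix does not register it.

\begin{proposition}\label{pro:cone}
\begin{enumerate}
\item[(a)] Let $k\ge2$ and $n\ge17k^{3/2}+1$. There is a convex body in $\R^n$ whose uniform distribution has uncorrelated coordinates and satisfies $\eta(X)\ge\eta(X_1,\dots,X_k)\ge k/9$.
\item[(b)] For every $n$ and $\kappa_0\in[1,n]$, there is a convex body in $\R^n$ with $\kappa\le\kappa_0$ and $\eta\ge c\min\{n,\kappa_0n^{2/3}\}$.
\end{enumerate}
\end{proposition}

In (a), the vector $(X_1,\dots,X_k)$ is log-concave and has uncorrelated coordinates, yet its constant $\eta$ is proportional to its dimension.

\begin{proof}
(a) Let $Q=\{w\in[-1,1]^k:\sum_iw_i=0\}$, and let $\ind=(1,\dots,1)\in\R^k$. For $D>0$, consider the convex body
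\[
\{(Dt\ind+w,z)\in\R^k\times\R^{n-k}:\ 0\le t\le1,\ w\in(1-t)Q,\ \|z\|_\infty\le2-t\}.
\]
A uniform point in it can be written as $X=(D\tau\ind+(1-\tau)W,\,(2-\tau)V)$. Here $\tau,W,V$ are independent, $W$ is uniform on $Q$, $V$ is uniform on $[-1,1]^{n-k}$, and $\tau$ has density proportional to $(1-t)^{k-1}(2-t)^{n-k}$ on $(0,1)$.

By symmetry, each of the last $n-k$ coordinates is uncorrelated with all other coordinates. Put $\sigma^2=\E W_1^2$. For distinct $i,j\le k$,
\[
\Cov(X_i,X_j)=D^2\Var\tau-\frac{\sigma^2\,\E(1-\tau)^2}{k-1}.
\]
Choose $D$ so that this vanishes.

We claim that $D\ge k$. The logarithmic derivative of the density of $\tau$ is at most $-(n-1)/2$. So $\tau$ is stochastically smaller than an exponential variable of rate $(n-1)/2$, which gives $\Var\tau\le8/(n-1)^2$ and $\E(1-\tau)^2\ge1/4$. The $(k-1)$-dimensional volume of $Q$ is at least $2^{k-1}$ \citep{vaaler1979}. Since Gaussians maximize entropy for a given second moment,
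\[
(k-1)\log2\le\Ent(W)\le\frac{k-1}2\log\frac{2\pi e\,k\sigma^2}{k-1},
\]
so $\sigma^2\ge1/(\pi e)\ge1/9$. Therefore $D\ge(n-1)/(17\sqrt k)\ge k$.

For $i\le k$, let $E_i=\{X_i>D-\epsilon\}$. Since $D-X_i=(1-\tau)(D-W_i)$ and $|W_i|\le1$,
\[
\Big\{1-\tau<\frac\epsilon{D+1}\Big\}\subset E_i\subset\Big\{1-\tau<\frac\epsilon{D-1}\Big\}.
\]
As $x\to0$, $\Prob(1-\tau<x)$ is asymptotic to a positive multiple of $x^k$. Hence
\[
\liminf_{\epsilon\to0}\frac{\Prob(E_1\cap\dots\cap E_k)}{\Prob(E_1)}\ge\Big(\frac{D-1}{D+1}\Big)^k\ge\Big(\frac{k-1}{k+1}\Big)^k\ge\frac19 .
\]
The $E_i$ have equal probabilities, which tend to zero, and
\begin{equation}\label{eq:ratio}
\frac{\Var(\sum_i\ind_{E_i})}{\sum_i\Var\ind_{E_i}}\ge\frac{k^2\Prob(E_1\cap\dots\cap E_k)-k^2\Prob(E_1)^2}{k\,\Prob(E_1)} .
\end{equation}
Letting $\epsilon\to0$ proves (a).

(b) For $n<100$ a cube will do. Otherwise apply (a) in dimension $n_0=\lceil n/2\rceil$ with the largest admissible $k$, which is of order $n^{2/3}$. Fix $\epsilon$ so that the left side of~\eqref{eq:ratio} exceeds $k/10$. Let $q=\min\{\lfloor\kappa_0\rfloor,\lfloor n/(2k)\rfloor\}$.

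For each $i\le k$, append $q-1$ coordinates $X_i+\xi U_{i,l}$, where $\xi>0$ and the $U_{i,l}$ are independent and uniform on $[-1,1]$. Then append independent uniform coordinates until the dimension is~$n$. The result is an invertible linear image of a uniform point in a product of convex bodies, so it is uniform on a convex body. Its correlation matrix is block diagonal with blocks of size at most $q$, so $\kappa\le q\le\kappa_0$. Apply the indicator of $(D-\epsilon,\infty)$ to $X_1,\dots,X_k$ and to their copies. As $\xi\to0$, the resulting ratio of variances tends to $q$ times the left side of~\eqref{eq:ratio}. Thus $\eta\ge qk/10$ for small~$\xi$.
\end{proof}

\subsection{A corner with a shared ceiling}

\begin{proposition}\label{pro:corner}
For $n\ge2$ and $d=\lceil n/2\rceil$, let $X$ be uniform on the convex corner
\[
\Big\{x\in(0,\infty)^n:\ \max_{i\le d}x_i+\sum_{j>d}x_j<1\Big\}.
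\]
Then $1-\Gap(n,n-k)\ge c\min\{1,k/\sqrt n\}$ for $1\le k\le n-1$. In particular, $\eta(X)\ge c\sqrt n$.
\end{proposition}

\begin{proof}
The variable $Y=1-\sum_{j>d}X_j$ has the $\mathrm{Beta}(d+1,n-d)$ distribution. Given $Y$, the coordinates $X_1,\dots,X_d$ are independent and uniform on $(0,Y)$. Let $\theta$ be the median of $Y$, and let $u=\operatorname{sign}(Y-\theta)$, which has mean $0$ and variance~$1$.

If $X_i>\theta$ for some $i\in S$ with $i\le d$, then $\E[u\mid X_S]=1$. By~\eqref{eq:operator}, $1-\Gap(n,n-k)$ is therefore at least the probability that such an $i$ exists, when $S$ is a uniform random $k$-set independent of~$X$.

Put $\beta=1/(16\sqrt n)$. Since $\Var Y\ge1/(16n)$, (F1) gives $\Prob(Y>\theta+\beta)\ge1/4$. Given such a value of $Y$, each of $X_1,\dots,X_d$ exceeds $\theta$ independently with probability at least~$\beta$. With probability at least $1/2$, at least $k/2$ elements of $S$ are at most~$d$. Thus $1-\Gap(n,n-k)\ge(1-e^{-\beta k/2})/8$. The last claim follows from~\eqref{eq:top}.
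\end{proof}

Attaching independent random signs to the coordinates gives a uniform point in a convex body that is invariant under sign changes, with $\eta\ge c\sqrt n$. So both parts of Theorem~\ref{thm:corner} have the right order.

\subsection{Discussion}

These examples also limit the coupling approach. By the results in Sections 5.3 and 5.4 of \citet{qin2022}, every influence matrix has spectral radius at least $\eta-1$. Hence no choice of their distance-like functions gives a spectral radius of smaller order than $n^{2/3}$ in the first example (with $k$ maximal), or $\sqrt n$ in the second.

The first example uses a very rare event, which involves only about $n^{2/3}$ of the coordinates. We do not know whether the exponent drops to $1/2$ for bodies that have uncorrelated coordinates and are invariant under all permutations of them.

\section{Derivation of Main Results}\label{sec:derivation}

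\subsection{Three elementary inequalities}

Say that a family $(A_1,\dots,A_m)$ of Borel sets has {\em cost} at most $\beta$ if
\[
\Var\Big(\sum_if_i(X_i)\Big)\le\beta\sum_i\|f_i\|^2
\]
whenever each $f_i$ vanishes outside~$A_i$. The first lemma allows us to treat different ranges of values separately.

\begin{lemma}\label{lem:split}
Suppose that $A_{i,1},\dots,A_{i,L}$ partition $\Omega_i$ for each $i$, and that the family $(A_{i,l})_i$ has cost at most~$\beta_l$. Then $\eta(X)\le\sum_l\beta_l$.
\end{lemma}

\begin{proof}
Take the $f_i$ centered. By the triangle inequality, the standard deviation of $\sum_if_i(X_i)$ is at most $\sum_l\beta_l^{1/2}(\sum_i\|f_i\ind_{A_{i,l}}\|^2)^{1/2}$. Now apply Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:hardy}
Let $g_1,g_2,M_1,M_2$ be nonnegative measurable functions on $(0,\infty)$, and let $F_l(s)=\int_0^sg_l$. Then
\begin{equation}\label{eq:min}
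\iint g_1(s)g_2(t)\min\{M_1(s),M_2(t)\}\,\df s\,\df t\le\int g_1F_1M_1+\int g_2F_2M_2 .
\end{equation}
Moreover, let $g\ge0$ vanish outside $\Omega_i\cap(0,\infty)$, and let $F(s)=\int_{-\infty}^sg$. Then Hardy's inequality holds in the form
\begin{equation}\label{eq:hardy}
\|F\|\le2\|g/r_i\| .
\end{equation}
\end{lemma}

\begin{proof}
Put $I_l(z)=\int g_l\ind_{\{M_l>z\}}$. The left side of~\eqref{eq:min} equals $\int_0^\infty I_1I_2\,\df z\le\frac12\int_0^\infty(I_1^2+I_2^2)\,\df z$, and
\[
\int_0^\infty I_l^2\,\df z=2\iint_{s'<s}g_l(s)g_l(s')\min\{M_l(s),M_l(s')\}\,\df s'\,\df s\le2\int g_lF_lM_l .
\]
For~\eqref{eq:hardy}, we may assume by monotone convergence that $g$ is bounded with compact support. Then
\[
\|F\|^2=2\int g(s)F(s)\,\Prob(X_i>s)\,\df s\le2\|F\|\,\|g/r_i\|. \qedhere
\]
\end{proof}

The third lemma will be applied to the copula density of a pair of coordinates.

\begin{lemma}\label{lem:kernel}
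Let $\gamma\ge0$ be a kernel on $(0,1)^2$ whose integral in either variable is at most~$1$. Suppose that, for some measurable $\alpha_1,\alpha_2:(0,1)\to[0,\infty)$,
\[
\gamma(u,v)\le\sqrt{\frac{\alpha_1(u)\alpha_2(v)}{uv}} .
\]
Then, for $f,g\ge0$,
\[
\iint f(u)g(v)\gamma(u,v)\,\df u\,\df v\le C\Big(\int f^2\alpha_1^{3/4}+\int g^2\alpha_2^{3/4}\Big).
\]
\end{lemma}

\begin{proof}
For integers $k$ and $l$, let $U_k=\{2^{k-1}<\alpha_1\le2^k\}$, $V_l=\{2^{l-1}<\alpha_2\le2^l\}$ and $\rho=2^{(k+l)/2}$. The kernel vanishes outside the union of the blocks $U_k\times V_l$. On such a block, $\gamma\le\rho/\sqrt{uv}$. For $u\in U_k$, split the following integral at $v_0=u/\rho^2$:
\[
\int_{V_l}\gamma(u,v)v^{-7/16}\,\df v\le16\rho u^{-1/2}v_0^{1/16}+v_0^{-7/16}=17\rho^{7/8}u^{-7/16}.
\]
The same holds with the variables exchanged. By the Schur test, the block has $L^2$ operator norm at most $17\rho^{7/8}$. The Schur test with constant weights shows that its norm is also at most~$1$.

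Let $x_k^2=\int_{U_k}f^2\alpha_1^{3/4}$ and $y_l^2=\int_{V_l}g^2\alpha_2^{3/4}$. The block contributes at most
\[
C\min\{1,\rho^{7/8}\}\,\rho^{-3/4}x_ky_l\le C\,2^{-|k+l|/16}(x_k^2+y_l^2).
\]
Summing over $k$ and $l$ completes the proof.
\end{proof}

\subsection{Widths of conditional distributions}

In this subsection and the next, $X$ has a log-concave density $p$ on $\R^m$, $m\ge2$, with
\begin{equation}\label{eq:normal}
\E X=0,\qquad\Var X_i=1\ \text{ for all }i,\qquad\tfrac12I\preceq\Cov X\preceq\tfrac32I .
\end{equation}
For $j\ne i$, let $M_{ij}(s)=\sup_tp_{ij}(s,t)$. Then $M_{ij}(s)/p_i(s)$ is the height of the conditional density of $X_j$ given $X_i=s$, which is comparable to the reciprocal of its width.

\begin{lemma}\label{lem:width}
For every $i$ and every positive $s\in\Omega_i$,
\[
\sum_{j\ne i}M_{ij}(s)\le C\,[m+s\,r_i(s)]\,p_i(s).
\]
For negative $s\in\Omega_i$, the same holds with $|s|\,\bar r_i(s)$ in place of $s\,r_i(s)$.
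\end{lemma}

The proof runs the transport argument of \citet{knothe1957} between two parallel slices and keeps the deficit. Transport deficits have been used in this way to study the stability of the Brunn--Minkowski inequality \citep[see, e.g.,][]{eldan2014}.

\begin{proof}
By reflection, it suffices to treat $s>0$. Put $a_j=M_{ij}(s)/p_i(s)$. Relabel the coordinates so that $i=m$ and $a_1\ge\dots\ge a_{m-1}$. Let $Y$ and $Z$ have the conditional distributions of $(X_1,\dots,X_{m-1})$ given $X_m=s$ and given $X_m=0$, with densities $q_Y$ and $q_Z$.

Let $T$ be the Knothe map sending $Y$ to $Z$. Its $j$th component depends only on $y_1,\dots,y_j$, and it is continuously differentiable in $y_j$ with derivative $\delta_j(y)>0$. For each $l$, the product $\delta_1(y)\cdots\delta_l(y)$ is the density of $(Y_1,\dots,Y_l)$ at $(y_1,\dots,y_l)$, divided by the density of $(Z_1,\dots,Z_l)$ at $(T_1(y),\dots,T_l(y))$. Below, $\delta_j$ inside an expectation means $\delta_j(Y)$.

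{\em Step 1: an upper bound on $\sum_j\E\delta_j$.}
Let $0<t<1$. The map $y\mapsto(1-t)y+tT(y)$ is triangular and increasing in each diagonal variable, so we may change variables one coordinate at a time. Together with log-concavity, this gives
\begin{align*}
p_m((1-t)s)&\ge\int_{\{q_Y>0\}}p(y,s)^{1-t}\,p(T(y),0)^t\prod_j(1-t+t\delta_j(y))\,\df y\\
&=p_m(s)^{1-t}p_m(0)^t\;\E\prod_j\frac{1-t+t\delta_j}{\delta_j^{\,t}} .
\end{align*}
The equality uses $q_Z(T(y))=q_Y(y)/\prod_j\delta_j(y)$. Each factor in the last product is at least~$1$. Take logarithms, apply Jensen's inequality, divide by $t$, and let $t\to0$. Fatou's lemma, \eqref{eq:hazard} and (F1) give
\[
\sum_j\E(\delta_j-1-\log\delta_j)\le s\,r_m(s)+\log\frac{p_m(s)}{p_m(0)}\le s\,r_m(s)+\log8 .
\]
Since $\delta-1-\log\delta\ge\delta/2-\log2$, it follows that
\begin{equation}\label{eq:delta}
\sum_j\E\delta_j\le C\,[m+s\,r_m(s)] .
\end{equation}

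{\em Step 2: a lower bound on $\sum_j\E\delta_j$.}
Log-concave densities have integrable logarithms, so for $1\le l\le m-1$,
\[
\sum_{j\le l}\E\log\delta_j=\Ent(Z_1,\dots,Z_l)-\Ent(Y_1,\dots,Y_l).
\]
By subadditivity and (F1), $\Ent(Y_1,\dots,Y_l)\le\sum_{j\le l}(1-\log a_j)$. By (F3) and~\eqref{eq:normal}, the density of $(X_1,\dots,X_l,X_m)$ is at most $C^{l+1}$. Since $p_m(0)\ge1/8$, the density of $(Z_1,\dots,Z_l)$ is at most $8C^{l+1}$, and so $\Ent(Z_1,\dots,Z_l)\ge-Cl$.

Therefore, for a universal $c>0$, the numbers $v_j=\E\log\delta_j$ and $w_j=\log(ca_j)$ satisfy $\sum_{j\le l}(v_j-w_j)\ge0$ for all~$l$. As $e^{w_j}$ is nonincreasing in $j$, convexity and summation by parts give
\[
\sum_j(e^{v_j}-e^{w_j})\ge\sum_je^{w_j}(v_j-w_j)\ge0 .
\]
Hence $c\sum_ja_j\le\sum_je^{v_j}\le\sum_j\E\delta_j$, and~\eqref{eq:delta} finishes the proof.
\end{proof}

\subsection{Correlation in convex bodies}

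We now derive Theorem~\ref{thm:body}. It follows from the next lemma.

\begin{lemma}\label{lem:core}
Assume~\eqref{eq:normal}. Let $\lambda\ge10$, and suppose that $m\le\lambda^3$ and $|X|\le\lambda^3$ almost surely. Then $\eta(X)\le C\lambda^2$.
\end{lemma}

To see this, let $X$ be as in the second part of the theorem. We may center it and scale its coordinates to have variance~$1$. By (F6), the indices split into at most $C\kappa$ groups $S$ such that each $X_S$ satisfies~\eqref{eq:normal}. The vector $(\Cov X_S)^{-1/2}X_S$ is the image of $(\Cov X)^{-1/2}X$ under a matrix with orthonormal rows. Hence $|X_S|\le2R$.

Lemma~\ref{lem:core} with $\lambda=10\max\{n,R\}^{1/3}$ gives $\eta(X_S)\le C\max\{n,R\}^{2/3}$, which is trivial for a group of size one. By Cauchy--Schwarz across the groups, $\eta(X)\le C\kappa\max_S\eta(X_S)$. This proves the second part of the theorem, and the first follows from (F2).

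We turn to Lemma~\ref{lem:core}. By (F1), $\Prob(X_i>1/10)\ge1/e-1/10>1/4$. So $r_i(s)\le4$ for $s\le1/10$, and likewise $\bar r_i(s)\le4$ for $s\ge-1/10$. Partition $\Omega_i$ into the sets
\begin{align*}
O_i&=\{|s|>\lambda^2\},\\
B_i&=\{|s|\le\lambda^2,\ r_i(s)\le\lambda,\ \bar r_i(s)\le\lambda\},\\
A_i&=\{0<s\le\lambda^2,\ r_i(s)>\lambda,\ s\,r_i(s)\le\lambda^3\},\\
U_{i,b}&=\{b<s\le\min(2b,\lambda^2),\ r_i(s)>\lambda,\ s\,r_i(s)>\lambda^3\},
\end{align*}
together with the analogues of $A_i$ and $U_{i,b}$ on the negative half-line, defined through~$\bar r_i$. Here $b$ ranges over the numbers $2^k/10$, $k\ge0$, that are at most $\lambda^2$.

We show that the first three families have cost at most $C\lambda^2$, and that $(U_{i,b})_i$ has cost at most $C\lambda^{3/2}b^{1/4}$. The same bounds hold on the negative half-line, by considering~$-X$. Since $\sum_bb^{1/4}\le C\lambda^{1/2}$, Lemma~\ref{lem:split} then gives Lemma~\ref{lem:core}.

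\subsubsection{Remote values}

Because $|X|\le\lambda^3$, at most $\lambda^2$ coordinates exceed $\lambda^2$ in absolute value. If each $f_i$ vanishes outside $O_i$, then $(\sum_if_i(X_i))^2\le\lambda^2\sum_if_i(X_i)^2$. So $(O_i)_i$ has cost at most~$\lambda^2$.

\subsubsection{The bulk}

Each $B_i$ is an interval containing $[-1/10,1/10]$. Divide it into cells of equal length between $1/(2\lambda)$ and $1/\lambda$. By~\eqref{eq:hazard}, $p_i$ varies by a factor of at most $e$ on each cell. Let $\Pi_i$ be the operator that replaces a function on $B_i$ by its Lebesgue average on each cell.

Let $f_i$ vanish outside $B_i$. On each cell, parametrized affinely by $x\in[0,1]$, put $g_i=6x(1-x)\,\Pi_if_i$. Put $g_i=0$ outside $B_i$, and let $h_i=f_i-g_i$. Then $g_i$ is Lipschitz, $\Pi_ih_i=0$, and
\[
\|g_i'\|\le C\lambda\|f_i\|,\qquad\|h_i\|\le C\|f_i\| .
\]
By (F4),
\begin{equation}\label{eq:smooth}
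\Var\Big(\sum_ig_i(X_i)\Big)\le C\lambda^2\sum_i\|f_i\|^2 .
\end{equation}

For $i\ne j$, define $e_{ij}=(I-\Pi_i)(I-\Pi_j)p_{ij}$ on $B_i\times B_j$, where $\Pi_i$ acts on the first variable and $\Pi_j$ on the second. Note that $e_{ij}(s,t)=e_{ji}(t,s)$. Since $\Pi_ih_i=0$ and $\Pi_jh_j=0$,
\[
\E[h_i(X_i)h_j(X_j)]=\iint_{B_i\times B_j}h_i(s)h_j(t)e_{ij}(s,t)\,\df s\,\df t .
\]
The function $t\mapsto p_{ij}(s,t)$ is unimodal, so its oscillations on the cells of $B_j$ add up to at most $2M_{ij}(s)$. Therefore $\int_{B_j}|(I-\Pi_j)p_{ij}(s,t)|\,\df t\le2M_{ij}(s)/\lambda$, and
\[
\int_{B_j}|e_{ij}(s,t)|\,\df t\le\frac2\lambda\,[M_{ij}(s)+\Pi_iM_{ij}(s)] .
\]
Lemma~\ref{lem:width} gives $\sum_{j\ne i}M_{ij}\le C\lambda^3p_i$ almost everywhere on $B_i$, and $\Pi_ip_i\le e\,p_i$. Using $2|h_i(s)h_j(t)|\le h_i(s)^2+h_j(t)^2$, we obtain
\[
\sum_{i\ne j}|\E[h_i(X_i)h_j(X_j)]|\le\sum_i\int_{B_i}h_i(s)^2\sum_{j\ne i}\int_{B_j}|e_{ij}(s,t)|\,\df t\,\df s\le C\lambda^2\sum_i\|h_i\|^2 .
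\]
Adding the diagonal terms and combining with~\eqref{eq:smooth} shows that $(B_i)_i$ has cost at most $C\lambda^2$.

\subsubsection{Tails of moderate steepness}

In the tails we bound the second moment of $\sum_i|f_i(X_i)|$, so we may take $f_i\ge0$. Let $f_i$ vanish outside $A_i$, and put $F_i(s)=\int_{-\infty}^sf_i$. We have $p_{ij}(s,t)\le\min\{M_{ij}(s),M_{ji}(t)\}$. Also, $\sum_{j\ne i}M_{ij}\le C\lambda^3p_i$ on $A_i$, by Lemma~\ref{lem:width}. So~\eqref{eq:min} gives
\[
\sum_{i\ne j}\E[f_i(X_i)f_j(X_j)]\le2\sum_i\int f_iF_i\sum_{j\ne i}M_{ij}\le C\lambda^3\sum_i\|f_i\|\,\|F_i\| .
\]
Since $r_i>\lambda$ on $A_i$, \eqref{eq:hardy} gives $\|F_i\|\le2\|f_i\|/\lambda$. Thus $(A_i)_i$ has cost at most $C\lambda^2$.

\subsubsection{Steep tails}

Fix $b$. For $s\in U_{i,b}$ and $j\ne i$, define
\[
\alpha_{ij}(s)=\frac{\sup_{t>b}p_{ij}(s,t)}{p_i(s)\,r_i(s)} .
\]
We first show that
\begin{equation}\label{eq:alpha}
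\sum_{j\ne i}\alpha_{ij}(s)^{3/4}\le C\lambda^{3/2}b^{1/4}.
\end{equation}
As $m\le\lambda^3<s\,r_i(s)$ and $s\le2b$, Lemma~\ref{lem:width} gives $\sum_{j\ne i}\alpha_{ij}(s)\le Cb$.

Call $j$ {\em active} if $\Prob(|X_j|>b/4\mid X_i=s)\ge1/3$. Since $|X|^2\le\lambda^6$, there are at most $48\lambda^6/b^2$ active indices. By H\"older's inequality, they contribute at most
\[
(48\lambda^6/b^2)^{1/4}(Cb)^{3/4}\le C\lambda^{3/2}b^{1/4}
\]
to the sum in~\eqref{eq:alpha}.

Now let $j$ be inactive, and let $q$ be the conditional density of $X_j$ given $X_i=s$. If $q$ were nondecreasing on $(-\infty,b/2]$, we would have
\[
\frac23<\int_{-b/4}^{b/4}q\le2\int_{b/4}^{b/2}q<\frac23 .
\]
So, by unimodality, $q$ is nonincreasing on $[b/2,\infty)$, and $q(t)\le2/b$ for $t>b$. Hence $\alpha_{ij}(s)\le2/(b\,r_i(s))\le4/\lambda^3$. The inactive indices contribute at most $\lambda^3(4/\lambda^3)^{3/4}\le C\lambda^{3/4}$. Since $b\ge1/10$, this proves~\eqref{eq:alpha}.

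Let $f_i\ge0$ vanish outside $U_{i,b}$. For $i\ne j$, change variables to $u=\Prob(X_i>s)$ and $v=\Prob(X_j>t)$. Set
\[
\gamma(u,v)=\frac{p_{ij}(s,t)}{p_i(s)p_j(t)}\quad\text{if }(s,t)\in U_{i,b}\times U_{j,b},
\]
and $\gamma=0$ otherwise. Its integral in either variable is at most~$1$. On $U_{i,b}\times U_{j,b}$, the density $p_{ij}(s,t)$ is bounded both by $\alpha_{ij}(s)p_i(s)^2/u$ and by $\alpha_{ji}(t)p_j(t)^2/v$. Taking the geometric mean shows that Lemma~\ref{lem:kernel} applies. Thus
\[
\E[f_i(X_i)f_j(X_j)]\le C\,\E\big[f_i(X_i)^2\alpha_{ij}(X_i)^{3/4}+f_j(X_j)^2\alpha_{ji}(X_j)^{3/4}\big].
\]
Sum over $i\ne j$, apply~\eqref{eq:alpha}, and add the diagonal terms. It follows that $(U_{i,b})_i$ has cost at most $C\lambda^{3/2}b^{1/4}$. This completes the proof of Lemma~\ref{lem:core}, and hence of Theorem~\ref{thm:body}.

\subsection{Correlation in convex corners}

Here we derive Theorem~\ref{thm:corner}. Let $X$ have a corner distribution with density~$p$, and let $L=\sqrt{2n}$. The function $s\,r_i(s)$ is continuous and increasing on $\Omega_i$. It tends to $0$ at the left endpoint and to $\infty$ at the right endpoint. Let $s_i\in\Omega_i$ be the point where it equals~$L$. By Lemma~\ref{lem:split}, the following lemma gives $\eta(X)\le3+4\sqrt{2n}\le3+6\sqrt n$.

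\begin{lemma}\label{lem:corner}
The family $(\Omega_i\cap(s_i,\infty))_i$ has cost at most $1+4n/L$. The family $((0,s_i])_i$ has cost at most $2+2L$.
\end{lemma}

\begin{proof}
For the first claim, let $f_i\ge0$ vanish outside $\Omega_i\cap(s_i,\infty)$. The density $p_{ij}$ is nonincreasing in each variable, so $t\,p_{ij}(s,t)\le p_i(s)$ and $s\,p_{ij}(s,t)\le p_j(t)$. That is,
\[
st\,p_{ij}(s,t)\le\min\{s\,p_i(s),\,t\,p_j(t)\}.
\]
Apply Lemma~\ref{lem:hardy} to the functions $f_i(s)/s$, whose primitives $F_i$ satisfy $\|F_i\|\le2\|f_i\|/L$. For $i\ne j$, this gives
\[
\E[f_i(X_i)f_j(X_j)]\le\int f_iF_ip_i+\int f_jF_jp_j\le\frac2L\big(\|f_i\|^2+\|f_j\|^2\big).
\]
Summing over $i\ne j$ and adding the diagonal terms proves the claim.

For the second claim we use the fiberwise estimate of \citet{klartag2009}. By density, we may assume that $f_i$ is smooth with compact support in $(0,s_i)$. Let $\mu$ be the distribution obtained by attaching independent random signs to the coordinates of~$X$. Its density $\tilde p$ is log-concave, because $p$ is log-concave and nonincreasing. Let $\Psi(x)=\sum_if_i(|x_i|)$. Each $\partial_i\Psi$ is odd in $x_i$, so (F5) applies.

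Fix $i$, and write $x=(s,y)$ with $s=x_i$. Define
\[
\Phi(s,y)=\int_{|s|}^\infty f_i'(a)\,\tilde p(a,y)\,\df a .
\]
Then $\partial_s\Phi=-\tilde p\,\partial_i\Psi$. Also, $\Phi$ has compact support in $s$ and vanishes where $\tilde p$ does. Integration by parts on each fiber and Cauchy--Schwarz give
\[
\|\partial_i\Psi\|_{H^{-1}(\mu)}^2\le\int_{\{\tilde p>0\}}\Phi^2/\tilde p .
\]

Let $\nu_y$ be the measure on $(0,\infty)$ with $\nu_y((s,\infty))=\tilde p(s,y)$ for almost every $s>0$. For such $s$, Fubini's theorem gives $\Phi(s,y)=\int_{(s,\infty)}[f_i(a)-f_i(s)]\,\nu_y(\df a)$. By Cauchy--Schwarz,
\[
\frac{\Phi(s,y)^2}{\tilde p(s,y)}\le2f_i(s)^2\,\tilde p(s,y)+2\int_{(s,\infty)}f_i(a)^2\,\nu_y(\df a).
\]
Integrate over $y$ and over both signs of~$s$. The measure $2\int\nu_y\,\df y$ has tail function $p_i$, so it has density $-p_i'$ on~$\Omega_i$. By~\eqref{eq:hazard}, $-a\,p_i'(a)\le Lp_i(a)$ on $(0,s_i)$. Therefore
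\[
\|\partial_i\Psi\|_{H^{-1}(\mu)}^2\le2\|f_i\|^2-2\int a f_i(a)^2p_i'(a)\,\df a\le(2+2L)\|f_i\|^2 .
\]
The claim now follows from (F5).
\end{proof}

Finally, suppose that $X$ has a log-concave density invariant under sign changes. Then $(|X_1|,\dots,|X_n|)$ has a corner distribution. Split each $f_i$ into its even and odd parts. The odd parts are uncorrelated with one another and with all the even parts. So the bound for corner distributions carries over to~$X$.

\subsection{Spectral gaps}

The first part of Corollary~\ref{cor:gap} follows from Theorem~\ref{thm:body} and~\eqref{eq:top}. For the second part, conditioning a corner distribution on some of its coordinates gives another corner distribution. By Theorem~\ref{thm:corner}, $S(m)\le9/\sqrt m$. Since $0\le S(m)\le1$, the telescope~\eqref{eq:telescope} gives
\[
1-\Gap(n,n-k)\le\sum_{m=n-k+1}^n\frac9{\sqrt m}\le18\big(\sqrt n-\sqrt{n-k}\big)\le\frac{18k}{\sqrt n}.
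\]

\end{document}
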